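\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cmin}{c_{\min}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\sgn}{sign}
\newtheorem{clm}{Claim}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
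\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Price of Changing Initial States in Stochastic Shortest Path Problems with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that changing the initial state between episodes can make linear stochastic shortest path problems harder by a factor $\sqrt d$, where $d$ is the dimension. Suppose $K$ episodes use $m$ distinct initial states. Let $B_\star$ be the largest optimal cost-to-go, $\cmin$ the minimal cost, and $L=1+\log_2(B_\star/\cmin)$. We obtain regret $\tilde O(dB_\star\sqrt{K\min\{m,d,L\}}+d^2B_\star L)$, with no power of $L$ hidden. For $B_\star/\cmin\ge d^4$, we prove a matching lower bound for every $K$, provided that $L\ge\min\{m,d\}^2$ or features are revealed as states are visited. In particular, with arbitrary initial states, the best leading term of a horizon-free bound that does not involve $\cmin$ is $d^{3/2}B_\star\sqrt K$. Our algorithm uses stationary deterministic policies and knows neither $B_\star$ nor $m$. It is not computationally efficient.
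\end{abstract}

\section{Introduction}

Linear function approximation (LFA) lets a reinforcement learning agent generalize across states by assuming that costs and transitions are linear in $d$-dimensional features. \citet{vial} brought LFA to the stochastic shortest path (SSP) problem, where each of $K$ episodes lasts until a goal is reached. Their protocol allows any sequence of initial states. Given a fixed point oracle, they proved regret with leading term $\sqrt{d^3B_\star^3K/\cmin}$, where $B_\star$ is the largest optimal cost-to-go and $\cmin$ is the minimal cost.

The ratio $B_\star/\cmin$ acts as the horizon. Write $L=1+\log_2(B_\star/\cmin)$. One can ask two things of a regret bound:
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Horizon-free:} $\cmin$ enters only through a polynomial in $L$.
\item \textit{Cost-independent leading term:} $\cmin$ does not enter the coefficient of $\sqrt K$ at all.
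\end{itemize}
\citet{vial} asked for a leading term independent of $\cmin$. \citet{chen} achieved the first property, treating powers of $L$ as negligible. However, $L$ is the number of bits in the horizon, which can be polynomial in $d$. We show that both properties are achievable together. The price depends on a part of the protocol that is usually treated as harmless: whether the initial state changes.

{\bf Contributions:} Let $m$ be the number of distinct initial states.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item \textit{Tests for fixed points:} Section \ref{secTests} constructs tests of the Bellman equation whose thresholds scale with $d$, although the hypothesis class has entropy at least $dL$.
\item \textit{Upper bound:} Section \ref{secUpper} combines the tests with a rank-one bonus to obtain
\begin{equation}\label{eqRate}
R(K)=\tilde O\Big(dB_\star\sqrt{K\min\{m,d,L\}}+d^2B_\star L\Big)
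\end{equation}
for every $K$ (Theorem \ref{thmUpper}). Here and below, $\tilde O$ hides powers of $\log L$ but not of $L$.
\item \textit{Lower bound:} Section \ref{secLower} shows that $m\lesssim d$ initial states, presented in a fixed and known order, force regret $\Omega(dB_\star\sqrt{mK})$ when costs are small (Theorem \ref{thmLower}). Hence the optimal exponent of $d$ in a bound with both properties is $3/2$ for arbitrary initial states, but $1$ for a fixed one (Corollary \ref{corExponent}). Corollary \ref{corMinimax} gives conditions under which \eqref{eqRate} is the minimax rate in all five parameters.
\item \textit{Extensions:} Section \ref{secExt} shows that i.i.d.\ initial states behave like $m=1$, and treats zero costs.
\end{itemize}

\subsection{Related work}

The rates quoted in this subsection omit logarithms of the horizon.

{\bf SSP with LFA:} The closest papers are \citet{vial} and \citet{chen}. The latter assumes a fixed initial state. It gives an efficient algorithm with regret $\sqrt{d^3B_\star^2T_\star K}$, where $T_\star$ is the optimal policy's expected hitting time, and an inefficient one with regret $d^{3.5}B_\star\sqrt K$. The second is the best horizon-free bound we found in the literature for this model. Under the same convention on logarithms, \eqref{eqRate} reads $dB_\star\sqrt K+d^2B_\star$. For the different linear mixture model, \citet{min} proved a lower bound $dB_\star\sqrt K$ and \citet{di} matched it.

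{\bf Finite horizon LFA:} The factor $d^{3/2}$ in \citet{jin} comes from a covering argument, as does the one in \citet{vial}. It was reduced to $d$ by \citet{agarwal} and \citet{he}, with polynomial dependence on the horizon. Our $d^{3/2}$ has a different origin and cannot be removed. \citet{zhang24} proved a horizon-free bound with leading term $d^{5.5}\sqrt K$.

{\bf Tabular problems:} Minimax SSP rates are due to \citet{rosenberg}, \citet{cohen} and \citet{tarbouriech}. For finite horizons, even logarithms of the horizon can be removed \citep{lwy,zhang22,zhou26}.

{\bf Techniques:} Global optimism over approximate fixed points comes from \citet{zanette} and \citet{wei}. Doubling a guess of $B_\star$ follows \citet{vial}, replanning when a value estimate is too large follows \citet{chen}, and cutting time by accumulated cost follows \citet{rosenberg}. Claim \ref{clmHalving} was suggested by the proof in \citet{vial} that monotone value iteration converges quickly in low rank. Contexts at geometrically spaced scales were used by \citet{lwz} to gain a logarithmic factor in a bandit lower bound. We need a new construction to realize such scales with bounded features and valid low-rank transitions.

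\section{Preliminaries}

{\bf Notation:} $C$ is an absolute constant that may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide only constants and powers of $\log(dKL/\delta)$, where $\delta$ is the failure probability. We let $\Pi(x)=\min\{2,\max\{-1,x\}\}$ and $\psi(x)=\min\{x,x^2\}$.

{\bf SSP:} An instance has finite state and action sets $\S$ and $\A$, a kernel $P$, costs $c$, and an absorbing cost-free goal $g\in\S$. We write $P_{s,a}V=\sum_{s'}P(s'|s,a)V(s')$. A stationary policy is proper if it reaches $g$ almost surely from each state. Both of our assumptions are those of \citet{vial}.

\begin{ass}[Basic properties]\label{assBasic}
Some policy is proper, and $c(s,a)\in[\cmin,1]$ for all $s\ne g$ and $a\in\A$, where $\cmin>0$.
\end{ass}

The optimal cost-to-go then satisfies $J^\star(s)=\min_a\{c(s,a)+P_{s,a}J^\star\}$ \citep{bertsekas}. We set $B_\star=\max\{1,\max_sJ^\star(s)\}$.

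{\bf Linearity:} We put $\phi(g,\cdot)=0$ and assume the following at the other states.

\begin{ass}[Linearity]\label{assLin}
There are vectors $\phi(s,a),\theta,\mu(s')\in\R^d$, with $d\ge2$, such that $c(s,a)=\phi(s,a)^\T\theta$ and $P(s'|s,a)=\phi(s,a)^\T\mu(s')$ for $s\neq g$. Moreover $\|\phi(s,a)\|_2\le1$, $\|\theta\|_2\le\sqrt d$, and $\|\sum_{s'}V(s')\mu(s')\|_2\le\sqrt d\|V\|_\infty$ for all $V\in\R^\S$.
\end{ass}

The agent does not know $\theta$ or $\mu$. It has \emph{full access} to the features if it is given the whole map $\phi$ in advance, and \emph{online access} if it sees $\phi(s,\cdot)$ only on arriving at $s$. Least-squares value iteration needs only online access, and so does our algorithm.

{\bf Regret:} Episode $k$ begins at a state $s_1^k\ne g$, which may depend on the past. Over all episodes, step $t$ has state $s_t$, action $a_t$, cost $c_t$, feature $\phi_t=\phi(s_t,a_t)$ and next state $s_t'$. With $T$ the total number of steps,
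\[
R(K)=\sum_{t=1}^Tc_t-\sum_{k=1}^KJ^\star(s_1^k),\qquad m=|\{s_1^1,\ldots,s_1^K\}|.
\]
We abbreviate $P_t=P_{s_t,a_t}$ and $\xi_t(V)=V(s_t')-P_tV$.

\section{Testing for approximate fixed points}\label{secTests}

Fix a guess $B\ge1$ of $B_\star$, and divide all costs and $\theta$ by $B$. While the guess is fixed, we put
\begin{equation}\label{eqParams}
H=\frac B{\cmin},\quad L=1+\log_2H,\quad N=\lceil C_0(dKL/\delta)^3\rceil,\quad\iota=\log N,\quad\kappa=300\iota,\quad\beta=C_1d\iota^2,
\end{equation}
where $C_1$ and then $C_0$ are large absolute constants. Thus $\iota$ grows only like $\log L$.

{\bf Hypotheses:} For $f=(w,v)\in\R^d\times\R^d$, define
\begin{gather*}
Q_f(s,a)=\phi(s,a)^\T w-|\phi(s,a)^\T v|,\qquad V_f(s)=\Pi\big(\min_aQ_f(s,a)\big),\\
u_f=\theta+\sum_sV_f(s)\mu(s)-w.
\end{gather*}
The vector $v$ provides a rank-one exploration bonus. The residual $u_f$ is unknown, but we observe
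\begin{equation}\label{eqTD}
\td_t(f)=c_t+V_f(s_t')-\phi_t^\T w=\phi_t^\T u_f+\xi_t(V_f).
\end{equation}
Let $\F$ consist of the $f$ with $\|w\|_2\le3\sqrt d$ and $\|v\|_2\le1$ whose coordinates are multiples of $1/(N^{10}H)$. Note that $\|u_f\|_2\le6\sqrt d$ on $\F$.

{\bf Novelty:} The algorithm will cut time into intervals $I_1,I_2,\ldots$, each of cost at most $\kappa+1$. Define
\[
\rho_l(u)=\sum_{t\in I_l}|\phi_t^\T u|,\qquad\|u\|_{(l)}=\|u\|_2+\sum_{i<l}\rho_i(u),\qquad\nu_l(x)=\max_{u\in\B_l}|x^\T u|,
\]
where $\B_l$ is the unit ball of $\|\cdot\|_{(l)}$. We call $\nu_l(\phi_t)\in[0,1]$ the novelty of step $t$ relative to $l$. It is nonincreasing in $l$.

\begin{rem}[Challenge 1]
An interval may last $H$ steps, so hypotheses need precision $1/H$. A union bound over them would put a factor $\sqrt L$ in the leading term.
\end{rem}

\begin{rem}[Challenge 2]
The volume of $\B_l$ may shrink by a factor $H^d$. The usual determinant argument would turn this into a second factor $\sqrt L$.
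\end{rem}

The bonus will address the second challenge. For the first, each interval $j$ launches its own small family of tests. Choose a set $\U_j$ of at most $N^{17d}$ points that meets every convex body $\mathcal K\subset N^3\B_j$ with $\vol(\mathcal K)\ge N^{-15d}\vol(N^3\B_j)$. Claim \ref{clmNet} shows this is possible.

\begin{defn}[Test]
A test is a triple $(j,u,M)$ with $u\in\U_j$ and $M\in\{N^5,\infty\}$. A step $t\in I_i$, $i\ge j$, is active if $\sum_{\tau\in I_i,\tau\le t}\nu_j(\phi_\tau)\le M$. Let $\rho_i'$ be defined like $\rho_i$, using active steps only. Set
\[
\lambda_t=\sgn(\phi_t^\T u)\min\Big\{1,\sum_{\tau\in I_i,\tau\le t}|\phi_\tau^\T u|\Big\}
\]
on active steps, with $\sgn(0)=1$, and $\lambda_t=0$ on all others. Hypothesis $f$ passes the test at $l\ge j$ if
\begin{equation}\label{eqTest}
\sum_{i=j}^l\sum_{t\in I_i}\lambda_t\td_t(f)\le\frac14\sum_{i=j}^l\psi(\rho_i'(u))+\beta.
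\end{equation}
\end{defn}

In words, the test bets that $u_f\approx u$, and its stake grows with the error that $u$ predicts for the current interval. No variances are estimated.

\begin{defn}[Admissible hypothesis]
A hypothesis $f=(w,v)\in\F$ is admissible for interval $l$ if $\|v\|_{(l)}\le N^{-2}$ and $f$ passes every test $(j,u,M)$ at every $l'$ with $j\le l'<l$.
\end{defn}

\section{Regret minimization}\label{secUpper}

Algorithm \ref{algMain} proceeds in runs, one for each guess $B$.

{\bf Policy update:} At the start of an interval, the agent selects the admissible hypothesis that is most optimistic about the current state. It follows the corresponding greedy policy throughout the interval.

{\bf Cost-to-go bound:} If even the most optimistic value exceeds $3/2$, the guess is too small. The agent doubles it and continues from the current state.

\begin{algorithm}[t]
\DontPrintSemicolon
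\caption{Optimism over tested fixed points}\label{algMain}
\KwIn{$K$, $\delta\in(0,1)$, $\cmin$}
\For{$B=1,2,4,\ldots$}{
Discard all data, measure costs in units of $B$, and set the parameters \eqref{eqParams}\;
\For{interval $l=1,2,\ldots$}{
Let $f_l$ minimize $V_f(s)$ over admissible $f$, where $s$ is the current state\;
\lIf{no $f$ is admissible or $V_{f_l}(s)>3/2$}{move on to the next $B$}
Choose $a_t$ to minimize $Q_{f_l}(s_t,\cdot)$, and end the interval after the first step $t$ at which (a) $s_t'=g$, (b) $V_{f_l}(s_t')=2$, (c) $\sum_{\tau\in I_l,\tau\le t}c_\tau\ge\kappa$, or (d) $\sum_{\tau\in I_l,\tau\le t}\nu_l(\phi_\tau)\ge d$\;
\lIf{$K$ episodes are complete}{stop}
}}
\end{algorithm}

\begin{thm}[Upper bound]\label{thmUpper}
Let Assumptions \ref{assBasic} and \ref{assLin} hold and $L=1+\log_2(B_\star/\cmin)$. With probability at least $1-\delta$, Algorithm \ref{algMain} completes all episodes and
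\[
R(K)\le CdB_\star\sqrt{K\min\{m,d,L\}}\,\log^4(dK/\delta)+Cd^2B_\star L\log^7(dKL/\delta).
\]
\end{thm}

Bounding the minimum by $d$ gives a leading term $d^{3/2}B_\star\sqrt K\log^4(dK/\delta)$, in which $\cmin$ does not appear.

\begin{proof}[Proof sketch]
The full proof is in Appendix \ref{appUpper}. Regret is controlled by $\sum_le_l$, where $e_l=\min\{1,\rho_l(u_{f_l})\}$.

{\bf Blocks:} While the volume of $\B_l$ shrinks by at most $N^{7d}$, the tests with $M=\infty$ give $\sum e_l^2=\tilde O(d^2)$. Time splits into $O(L)$ such blocks. This already yields $d\sqrt{KL}+d^2L$.

{\bf Optimism seeks novelty:} Let $h_l(s)$ measure the chance of collecting enormous novelty from $s$, net of the regret paid for it. A suitable bonus vector lowers the value of $s$ by $h_l(s)$ while keeping the residual zero. Hence the sum of $h_l$ over the initial states obeys the same bound as the regret.

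{\bf Epochs:} The functions $(s,a)\mapsto P_{s,a}h_l$ decrease in $l$ and lie in a $d$-dimensional space. Such a sequence can halve at some coordinate only $\tilde O(d)$ times before the changes become negligible. Likewise, $h_l$ can halve at some initial state only $\tilde O(m)$ times. This splits time into $\tilde O(\min\{m,d\})$ epochs, such that few intervals are very novel relative to the start of their epoch.

{\bf Completing the proof:} The block bound covers those few intervals, at an additive price $\tilde O(d^2L)$. For the others, the tests with $M=N^5$ give $\sum e_l^2=\tilde O(d^2)$ per epoch.
\end{proof}

\begin{rem}[Complexity]
Each policy is described by $2d$ numbers, and the algorithm never enumerates states. However, enumerating hypotheses and tests takes time exponential in $d$.
\end{rem}

\section{Lower bounds}\label{secLower}

In this section $B$ is given to the agent, and $L=1+\log_2(B/\cmin)$. All instances satisfy Assumptions \ref{assBasic} and \ref{assLin}. Proofs are in Appendices \ref{appLower} and \ref{appOther}.

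\begin{thm}[Changing initial states]\label{thmLower}
Let $d\ge C$, $B\ge2$, $1\le m\le d/28$ and $K\ge md^2$. Suppose that either
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item the agent has full access and $L\ge10m^2+\log_2d$, or
\item the agent has online access and $L\ge2m+3$.
\end{enumerate}
There is a fixed sequence with $m$ distinct initial states such that every algorithm has
\[
\P\big(R(K)\ge dB\sqrt{mK}/C\big)\ge1/8
\]
on some instance in which $B/2\le B_\star\le B$ and all policies are proper.
\end{thm}

\begin{proof}[Proof sketch]
We hide $m$ bandit problems, each of dimension $\Theta(d)$, in the successive base-$4$ digits of one vector. The $i$-th initial state leads to a state whose features subtract the first $i-1$ digits. The agent leaves this state at a rate proportional to $4^{-i}$, which magnifies digit $i$ to constant scale. Earlier episodes say little about that digit. Each of $m$ phases therefore costs order $dB\sqrt{K/m}$.

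With full access, the feature map must not betray the digits, so it includes a state for every possible prefix. At an incorrect prefix the formulas would produce negative probabilities. We repair this by adding the squared distance between integer codes of the prefix and of the true prefix. This term vanishes at the true prefix and uses only $O(d/m)$ dimensions per phase.
\end{proof}

\begin{cor}[Optimal exponent]\label{corExponent}
Consider guarantees, holding with probability $0.9$, of the form
\[
R(K)=O\big(d^\gamma B_\star\sqrt K\log^a(dK)+B_\star(dL\log(2K))^a\big)
\]
for a constant $a$. Under either type of access, the least achievable $\gamma$ is $3/2$ for arbitrary initial states and $1$ for a fixed initial state.
\end{cor}

To account for the second term of \eqref{eqRate}, we use a Fisher information argument of a kind familiar from dynamic pricing \citep{keskin}.

\begin{prop}[First episode]\label{propFirst}
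Let $d\ge C$, $B\ge4$ and $B/\cmin\ge d^4$. Every algorithm with full access has $\P(R(K)\ge d^2BL/C-51B\sqrt K)\ge1/4$ on some instance with $B_\star\le B$ and $m=1$.
\end{prop}

Let $\mathfrak R$ be the infimum of the regret bounds that can be guaranteed with probability $0.9$, over all instances with $B_\star\le B$ and at most $m$ distinct initial states.

\begin{cor}[Minimax regret]\label{corMinimax}
Let $d\ge C$, $B\ge4$ and $B/\cmin\ge d^4$. With online access, for all $K$ and $m$,
\[
\mathfrak R=\tilde\Theta\Big(dB\sqrt{K\min\{m,d,L\}}+d^2BL\Big).
\]
The same holds with full access whenever $L\ge\min\{m,d\}^2$.
\end{cor}

\section{Extensions}\label{secExt}

Appendix \ref{appExt} contains the details for the following two variants.

{\bf Random initial states:} If the initial states are i.i.d.\ from an unknown distribution, the bound of Theorem \ref{thmUpper} is achievable with $m$ replaced by $1$. So the difficulty in Theorem \ref{thmLower} comes from the order in which the initial states appear.

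{\bf Zero costs:} Suppose costs lie in $[0,1]$, regret is measured against the best proper policy, and a bound $\bar T\ge1$ on its expected hitting times is known. Then the bound of Theorem \ref{thmUpper} is achievable with $L=O(\log(2B_\star K\bar T))$.

\section{Conclusion}

The leading term of the regret in linear SSP can be made independent of $\cmin$, as \citet{vial} hoped. Under their protocol, a horizon-free bound with this property must scale as $d^{3/2}$, and that scaling is attained. Two questions remain. We do not know whether \eqref{eqRate} is achievable in polynomial time. Also, with full access and $L<\min\{m,d\}^2$, our upper bound has $L$ inside the minimum while our lower bound has $\sqrt L$.

\appendix

\section{Section \ref{secExt} details}\label{appExt}

{\bf Random initial states:} Begin each episode at a fictitious state of cost $\cmin$ that moves to $s_1^k$, and give this state its own feature coordinate. Both assumptions hold in dimension $d+1$, with $m=1$ and optimal cost-to-go at most $B_\star+1$. The two regrets differ by $\sum_k(J^\star(s_1^k)-\E J^\star(s_1^k))$. By Hoeffding's inequality, this is $O(B_\star\sqrt{K\log(2/\delta)})$ with probability $1-\delta$.

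{\bf Zero costs:} We perturb the costs, as \citet{vial} do. Let $\eta=1/(K\bar T)$ and use $c'=(c+\eta)/2$ away from the goal. These costs lie in $[\eta/2,1]$. Their parameter $(\theta+\eta\sum_s\mu(s))/2$ has norm at most $\sqrt d$. Their optimal cost-to-go is at most $(J^\star+1/K)/2$, where $J^\star$ now belongs to the best proper policy. Since $c\le2c'$, the original regret is at most one plus twice the perturbed regret.

\section{Proof preliminaries}

\subsection{Additional notation}

Until the last paragraph of Appendix \ref{appUpper}, we fix one run, use its rescaled costs and parameters \eqref{eqParams}, and consider only its first $N$ intervals. We will prove that the run ends earlier, so finiteness is never assumed. Constants $C$ do not depend on $C_0$. As $dKL\le N^{1/3}$, every quantity of the form $Cd^2KL\iota^7$ is below $N$ once $C_0$ is large. We use this freely.

Each interval has at most $(\kappa+1)H\le NH$ steps, and $\sum_{t\in I_l}\nu_l(\phi_t)\le d+1$. Therefore
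\begin{equation}\label{eqGrowth}
\rho_l(u)\le N\|u\|_{(l)},\qquad\|u\|_{(l+1)}\le N^3H\|u\|_2.
\end{equation}
When $j$ and $M$ are fixed, let $\|u\|_l'=\|u\|_{(j)}+\sum_{j\le i<l}\rho_i'(u)$, with unit ball $\B_l'$. For both values of $M$,
\begin{equation}\label{eqPrime}
\|u\|_{(j)}\le\|u\|_l'\le\|u\|_{(l)},\qquad\rho_l'(u)\le N^5\|u\|_l'.
\end{equation}
We call $(j,M,l)$ \emph{tame} if $\vol(\B_l')\ge N^{-7d}\vol(\B_j)$. Tameness is preserved when $l$ decreases. It holds if $l=j$. It also holds if $M=N^5$, since then $\|u\|_l'\le(1+N^6)\|u\|_{(j)}$.

\subsection{Geometric results}

Choose $b_1,\ldots,b_d\in\B_l$ with largest absolute determinant, that is, a barycentric spanner \citep{awerbuch}. By Cramer's rule, each point of $\B_l$ is a combination of them with coefficients in $[-1,1]$. Hence
\begin{equation}\label{eqSpanner}
\nu_l(x)\le\sum_{i=1}^d|x^\T b_i|.
\end{equation}

\begin{clm}[Test directions]\label{clmNet}
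The set $\U_j$ of Section \ref{secTests} exists.
\end{clm}
\begin{proof}
By John's theorem, each body in question contains an ellipsoid whose volume relative to $N^3\B_j$ is at least $d^{-d}N^{-15d}\ge\epsilon:=N^{-16d}$. Ellipsoids have VC dimension $O(d^2)$. By the $\epsilon$-net theorem \citep{haussler}, some set of $O(d^2\epsilon^{-1}\log(d/\epsilon))\le N^{17d}$ points meets all these ellipsoids.
\end{proof}

The next claim combines the binning argument of \citet{russo} with the determinant argument of \citet{abbasi}.

\begin{clm}[Potential for seminorms]\label{clmPotential}
Let $\|\cdot\|$ be a norm and $\rho_1,\ldots,\rho_n$ seminorms on $\R^d$. Let $e^\Gamma$ be the ratio of the volumes of the unit balls of $\|\cdot\|$ and $\|\cdot\|+\sum_i\rho_i$. Suppose $\|u_l\|\le R$ and $\sum_{i<l}\psi(\rho_i(u_l))\le\gamma$ for all $l$, where $R,\gamma\ge1$. Then for $\epsilon\in(0,1]$,
\[
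|\{l:\rho_l(u_l)\ge\epsilon\}|\le C\gamma\epsilon^{-2}\big(\Gamma+d\log(dR/\epsilon)\big).
\]
\end{clm}
\begin{proof}
Place these indices, in order, into $\lfloor\gamma/\epsilon^2\rfloor+1$ bins. When $l$ arrives, the members $i$ of some bin satisfy $\sum_i\psi(\rho_i(u_l))<\epsilon^2\le1$, and thus $\sum_i\rho_i(u_l)^2<\epsilon^2$. Put $l$ there.

By Hahn--Banach, choose $y_l$ with $y_l^\T u_l=\rho_l(u_l)$ and $|y_l^\T u|\le\rho_l(u)$ for all $u$. By John's theorem, choose $\Sigma$ with $u^\T\Sigma u\le\|u\|^2\le d\,u^\T\Sigma u$. Associate to a bin the matrix $\Lambda=(\epsilon/R)^2\Sigma+\sum_iy_iy_i^\T$, summing over its members. Just before $l$ joins, $u_l^\T\Lambda u_l\le2\epsilon^2$. Cauchy--Schwarz gives $y_l^\T\Lambda^{-1}y_l\ge1/2$, so $\det\Lambda$ grows by a factor of at least $3/2$.

The ellipsoid $\{u^\T\Lambda u\le1\}$ starts inside $\{\|u\|\le R\sqrt d/\epsilon\}$ and always contains the unit ball of $\|\cdot\|+\sum_i\rho_i$. So a bin with $k$ members has $(3/2)^{k/2}\le e^\Gamma(R\sqrt d/\epsilon)^d$.
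\end{proof}

\begin{clm}[Monotone sequences in low rank]\label{clmHalving}
Let $\mathcal Y$ be a linear space of functions on a finite set, of dimension at most $d$ and containing the constants. Let $1\ge y_0\ge\cdots\ge y_n\ge1/N$ belong to $\mathcal Y$. If for each $i<n$ we have $y_{i+1}<y_i/2$ at some point, then $n\le d\log_2N$.
\end{clm}
\begin{proof}
Let $\mathcal K(y)=\{z\in\mathcal Y:0\le z\le y\}$. The sets $\mathcal K(y_{i+1})$ and $y_i-\mathcal K(y_{i+1})$ are disjoint subsets of $\mathcal K(y_i)$, so the volume at least halves at each step. All the volumes lie between $\vol\mathcal K(1)>0$ and $\vol\mathcal K(1/N)\ge N^{-d}\vol\mathcal K(1)$.
\end{proof}

\subsection{Concentration}

We use the following form of the inequality of \citet{freedman}. If $X_t$ are martingale differences with $|X_t|\le1/\gamma$, then with probability at least $1-e^{-x}$,
\begin{equation}\label{eqFreedman}
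\sum_{t\le\tau}X_t\le\gamma\sum_{t\le\tau}\E[X_t^2\mid\text{past}]+x/\gamma\qquad\text{for all }\tau.
\end{equation}
The next lemma is a weighted law of total variance. It holds for any agent and any division of episodes into intervals by stopping times.

\begin{lem}[Weighted noise]\label{lemNoise}
Fix $\bar V,x>0$ and $\eta\in(0,1]$. Let $V_l:\S\to[-\bar V,\bar V]$ be determined when interval $l$ begins. Let $\lambda_t\in[-1,1]$ be determined before $s_t'$ is drawn. Suppose $|\lambda_t|$ is nondecreasing on an initial segment $I_l'$ of each $I_l$ and zero on the rest, and put $\bar\lambda_l=\max_{t\in I_l}|\lambda_t|$. With probability at least $1-3e^{-x}$, the following holds with the process truncated at any time:
\[
\Big|\sum_l\sum_{t\in I_l'}\lambda_t\xi_t(V_l)\Big|\le\eta\sum_l\bar\lambda_l^2\Big(\bar V+\sum_{t\in I_l'}(V_l(s_t)-P_tV_l)_+\Big)+\frac{16\bar Vx}\eta.
\]
\end{lem}
\begin{proof}
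Rescale so that $\bar V=1$. For $t\in I_l'$, let $W=V_l+1\in[0,2]$, $r_t=(W(s_t)-P_tW)_+$ and $\sigma_t^2=P_tW^2-(P_tW)^2$. Since $W(s_t)^2-(P_tW)^2\le4r_t$,
\[
\sigma_t^2\le-\xi_t(W^2)+\big(W(s_t')^2-W(s_t)^2\big)+4r_t.
\]
Multiply by $\lambda_t^2$ and sum. By summation by parts, the middle term contributes at most $4\bar\lambda_l^2$ per interval. The conditional variance of $\xi_t(W^2)$ is at most $16\sigma_t^2$. So by \eqref{eqFreedman} with $\gamma=1/32$, the first term contributes at most $\frac12\sum\lambda_t^2\sigma_t^2+32x$. Hence
\[
\sum\lambda_t^2\sigma_t^2\le8\sum_l\bar\lambda_l^2\Big(1+\sum_{t\in I_l'}r_t\Big)+64x.
\]
Now apply \eqref{eqFreedman} to $\pm\lambda_t\xi_t(V_l)$ with $\gamma=\eta/8$.
\end{proof}

\section{Proof of Theorem \ref{thmUpper}}\label{appUpper}

Each probabilistic statement below fails with probability at most $C/N$. We work on the event that all of them hold.

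\subsection{Analysis of the tests}

For $f\in\F$ we have $V_f(s_t)\le\max\{-1,\phi_t^\T w\}$, $\phi_t^\T w=c_t+P_tV_f-\phi_t^\T u_f$, and $P_tV_f\ge-1$. So, whichever action was played,
\begin{equation}\label{eqSub}
(V_f(s_t)-P_tV_f)_+\le c_t+|\phi_t^\T u_f|.
\end{equation}

\begin{clm}[Crude drift bound]\label{clmDrift}
With probability $1-C/N$, for all $f\in\F$ and every initial segment $I$ of an interval,
\[
\sum_{t\in I}|V_f(s_t)-P_tV_f|\le70N+3\sum_{t\in I}|\phi_t^\T u_f|.
\]
\end{clm}
\begin{proof}
Put $y_t=V_f(s_t)-P_tV_f$ and $Y=\kappa+1+\sum_I|\phi_t^\T u_f|$, so that $\sum_I(y_t)_+\le Y$. Apply Lemma \ref{lemNoise} to each $f$ and each single interval, with unit weights, $\bar V=2$, $\eta=1$ and $x=2N$. The union bound is valid because $\log|\F|\le Cd(\iota+L)\le N$. It gives $|\sum_I\xi_t(V_f)|\le2+Y+64N$. Telescoping gives $|\sum_Iy_t|\le5+Y+64N$. Finally, $|y_t|=2(y_t)_+-y_t$.
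\end{proof}

The next lemma resolves Challenge 1. We compare each hypothesis with a representative of a coarse cell, and we allow the representative to change over time.

\begin{lem}[Test noise]\label{lemTestNoise}
With probability $1-C/N$, the following holds for every test $(j,u,M)$, $l\ge j$, $z\in\{0,u\}$ and $f\in\F$. If $\|u_f-z\|_l'\le N^{-5}$, then
\[
\Big|\sum_{i=j}^l\sum_{t\in I_i}\lambda_t\xi_t(V_f)\Big|\le\frac\Psi8+\frac\beta2,\qquad\text{where }\Psi=\sum_{i=j}^l\psi(\rho_i'(u)).
\]
\end{lem}
\begin{proof}
Partition $\F$ into at most $N^{16d}$ cells using cubes of side $N^{-7}$. Within a cell, the functions $V_f$ differ by at most $N^{-6}$. Fix a cell, $j$, $M$, the choice of $z$, and the position of $u$ in $\U_j$. There are at most $4N^{34d}$ possibilities, and $u$ is determined when interval $j$ begins.

For $i\ge j$, let $\bar f_i$ be the first element of the cell, in a fixed order, with $\|u_{\bar f_i}-z\|_i'\le N^{-5}$. If there is none, take the first element of the cell. Then $\bar f_i$ is determined when interval $i$ begins. Apply Lemma \ref{lemNoise} with the test's weights in two ways:
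\begin{enumerate}[label=(\Alph*),itemsep=0pt,topsep=0pt]
\item to $V_i=V_{\bar f_i}$, with $\bar V=2$, $\eta=1/(16(\kappa+5))$ and $x=36d\iota$;
\item for each $f$ in the cell, to $V_i=V_f-V_{\bar f_i}$, with $\bar V=N^{-6}$, $\eta=N^{-3}$ and $x=3N$.
\end{enumerate}
The total failure probability is at most $C/N$.

Now let $f$ lie in the cell and $\|u_f-z\|_l'\le N^{-5}$. The norms increase with the index, so $f$ was eligible at each $i\in[j,l]$. By \eqref{eqPrime}, both $\rho_i'(u_f)$ and $\rho_i'(u_{\bar f_i})$ are at most $\rho_i'(u)+1$. Also $\bar\lambda_i=\min\{1,\rho_i'(u)\}$, so $\bar\lambda_i^2$ and $\bar\lambda_i^2\rho_i'(u)$ are both at most $\psi(\rho_i'(u))$.

By \eqref{eqSub}, the bound in (A) is at most $\Psi/16+Cd\iota^2$. By Claim \ref{clmDrift}, the bound in (B) is at most $N^{-3}(140N+13)\Psi+48N^{-2}\le\Psi/16+1$. Add the two and take $C_1$ large.
\end{proof}

\begin{lem}[What the tests certify]\label{lemTests}
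Let $f\in\F$.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=0pt]
\item If $\|u_f\|_2\le1/(N^8H)$, then $f$ passes all tests.
\item If $f$ passes all tests at all indices up to $l$, then $\|u_f\|_{(l+1)}\le N^2$. Moreover, whenever $(j,M,l)$ is tame,
\begin{equation}\label{eqCert}
\sum_{i=j}^l\psi(\rho_i'(u_f))\le13\beta.
\end{equation}
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eqPrime}, the condition $\|u_f-z\|_l'\le N^{-5}$ implies $\sum_{i=j}^l\rho_i'(u_f-z)\le2$. In (i), it holds with $z=0$ by \eqref{eqGrowth}. So by \eqref{eqTD} and Lemma \ref{lemTestNoise}, the left side of \eqref{eqTest} is at most $2+\Psi/8+\beta/2$, and $f$ passes.

For (ii), first assume $\|u_f\|_{(j)}\le N^2$. The body $u_f+N^{-5}\B_l'$ lies in $N^3\B_j$, and by tameness its relative volume is at least $N^{-15d}$. It therefore contains some $u\in\U_j$. The weights of the test $(j,u,M)$ satisfy
\[
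\sum_{t\in I_i}\lambda_t\phi_t^\T u\ge\int_0^{\rho_i'(u)}\min\{1,y\}\,dy\ge\tfrac12\psi(\rho_i'(u)).
\]
As $f$ passes, Lemma \ref{lemTestNoise} with $z=u$ gives $\Psi/4+\beta\ge\Psi/2-2-\Psi/8-\beta/2$. Thus $\Psi\le12\beta+16$. Since $\psi$ is $2$-Lipschitz, \eqref{eqCert} follows.

It remains to bound $\|u_f\|_{(j)}$, which we do by induction on $j$, starting from $\|u_f\|_{(1)}\le6\sqrt d$. The preceding paragraph, applied to the tame triple $(j,\infty,j)$, gives $\rho_j(u_f)\le13\beta$. Hence $\|u_f\|_{(j+1)}\le6\sqrt d+13\beta j\le N^2$.
\end{proof}

From now on, write $u_l=u_{f_l}$, $V_l=V_{f_l}$ and $e_l=\min\{1,\rho_l(u_l)\}$.

\begin{lem}[Sum of squared errors]\label{lemSquares}
Let $D=Cd^2\iota^4$. If $(j,M,l)$ is tame, then $\sum_{i=j}^l\min\{1,\rho_i'(u_i)\}^2\le D$. Over all intervals, $\sum_le_l^2\le2LD$.
\end{lem}
\begin{proof}
By Lemma \ref{lemTests}(ii), Claim \ref{clmPotential} applies to $\|\cdot\|_{(j)}$ and $\rho_j',\ldots,\rho_l'$, with $R=N^2$ and $\gamma=13\beta$. Tameness and \eqref{eqPrime} give $\Gamma\le13d\iota$. So for $\epsilon\in[1/N,1]$, at most $C\beta d\iota/\epsilon^2$ indices have $\rho_i'(u_i)\ge\epsilon$. Summing over dyadic $\epsilon$ proves the first statement.

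For the second, split the intervals into blocks. A block that starts at $j$ contains all $l$ for which $(j,\infty,l)$ is tame. Between the starts of consecutive blocks, $\vol(\B_l)$ shrinks by more than $N^{7d}$. By \eqref{eqGrowth}, it shrinks by at most $(N^3H)^d$ overall. So there are at most $2L$ blocks.
\end{proof}

\subsection{Optimism}

The guess $B$ may be too small, so we compare with a capped value function. Let $J$ be the increasing limit of the iterates of $V\mapsto\min\{2,\min_a(c(\cdot,a)+P_{\cdot,a}V)\}$, started from $0$. It is a fixed point of this map, and $0\le J\le\min\{2,J^\star\}$. Define
\[
\gap(s,a)=c(s,a)+P_{s,a}J-J(s)\in[0,3],\qquad\gap_t=\gap(s_t,a_t).
\]
With the function $\nu_l$ held fixed, define
\[
h_l(s)=\sup\E\Big[\frac12\ind\Big(\sum_{t\le\zeta}\nu_l(\phi_t)\ge N^4\Big)-\sum_{t\le\zeta}\gap_t\Big].
\]
The expectation is over a fresh trajectory from $s$. The supremum is over history-dependent policies and bounded stopping times $\zeta\ge0$. Then $h_l\in[0,1/2]$, and $h_l$ is nonincreasing in $l$. Playing $a$ first shows that
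\begin{equation}\label{eqH}
P_{s,a}h_l\le h_l(s)+\gap(s,a).
\end{equation}

\begin{lem}[Optimism seeks novelty]\label{lemOptimism}
For each $l$ and $s$, some $f$ admissible for interval $l$ has $V_f(s)\le J(s)-h_l(s)+1/N$.
\end{lem}
\begin{proof}
Let $\|v\|_{(l)}\le N^{-3}$. Starting from $J$, the iterates of the monotone map
\[
V\mapsto\Pi\Big(\min_a\big(c(\cdot,a)+P_{\cdot,a}V-|\phi(\cdot,a)^\T v|\big)\Big)
\]
decrease to a fixed point $V^v\le J$ with $V^v(g)=0$. For $w=\theta+\sum_sV^v(s)\mu(s)$, the pair $(w,v)$ has value function $V^v$ and residual zero. Round its coordinates toward zero to get $f\in\F$. Then $\|V_f-V^v\|_\infty\le1/N$ and $\|u_f\|_2\le3d/(N^{10}H)$. By \eqref{eqGrowth} and Lemma \ref{lemTests}(i), $f$ is admissible. So it suffices to find $v$ for which $\Delta^v=J-V^v$ satisfies $\Delta^v(s)\ge h_l(s)$.

At any state $x$ with $\Delta^v(x)<1$ we have $V^v(x)>-1$. Thus, for every $a$,
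\[
\Delta^v(x)\ge P_{x,a}\Delta^v+|\phi(x,a)^\T v|-\gap(x,a).
\]
Fix a policy and $\zeta$. Apply optional stopping at $\zeta$ or at the first visit to $\{\Delta^v\ge1\}$, whichever comes first. Since $\Delta^v$ and the gaps are nonnegative,
\begin{equation}\label{eqStop}
\Delta^v(s)\ge\E\Big[\min\Big\{1,\sum_{t\le\zeta}|\phi_t^\T v|\Big\}-\sum_{t\le\zeta}\gap_t\Big].
\end{equation}
Take $v=(dN^3)^{-1}\sum_i\pm b_i$, with uniform independent signs and $b_i$ from \eqref{eqSpanner}. On a trajectory with total novelty at least $N^4$, some $i$ has $\sum_t|\phi_t^\T b_i|\ge N^4/d$. Given the other signs, the triangle inequality shows that one of the two signs of $b_i$ makes $\sum_t|\phi_t^\T v|\ge N/d^2\ge1$. Averaging \eqref{eqStop} over the signs and taking the supremum gives $\E_v\Delta^v(s)\ge h_l(s)$.
\end{proof}

In particular, if $B\ge B_\star$ then $J\le1$, and the run is never abandoned.

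\subsection{Regret bound}

Consider the first $n\le N$ intervals of the run. Let $s_{(l)}$ and $s_{(l)}'$ be the states where interval $l$ begins and ends, and let $c(I_l)$ be its cost. Put
\[
G_l=\sum_{t\in I_l}\gap_t,\qquad\omega_l=(J-V_l)(s_{(l)})+1/N\ge h_l(s_{(l)})\ge0,
\]
where the first inequality is Lemma \ref{lemOptimism}. Classify each interval by the first of the conditions (a)--(d) that holds at its end. Let $n_b,n_c,n_d$ count the last three types, and define
\[
X=\sum_{l\le n}(\omega_l+G_l)+n_b+n_c+n_d+\iota.
\]
Note that $n\le K+X$. Call an interval \emph{opening} if it contains the first step of an episode. At most $1+n_b+n_c+n_d\le X$ intervals are not opening.

\begin{lem}[Regret decomposition]\label{lemDecomp}
With probability $1-C/N$, for all $n\le N$,
\[
X\le C\iota\Big(\sum_{l\le n}e_l+\sqrt n+dL\Big),\qquad\sum_{l\le n}c(I_l)-\sum_{l\le n\text{ opening}}J^\star(s_{(l)})\le X+C\iota\sqrt n.
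\]
\end{lem}
\begin{proof}
By the definition of the gaps,
\begin{equation}\label{eqJ}
c(I_l)+J(s_{(l)}')-J(s_{(l)})=G_l+\sum_{t\in I_l}\xi_t(J).
\end{equation}
For $t\in I_l$ we have $V_l(s_t)<2$, so $V_l(s_t)\ge Q_{f_l}(s_t,a_t)$. With $v_l$ the bonus vector of $f_l$, \eqref{eqTD} gives
\[
c_t+V_l(s_t')-V_l(s_t)\le\phi_t^\T u_l+|\phi_t^\T v_l|+\xi_t(V_l).
\]
Use this on the initial segment $I_l'$ where $\sum_{\tau\in I_l,\tau\le t}|\phi_\tau^\T u_l|\le1$. The rest of the interval is nonempty only if $e_l=1$, and there the left sides sum to at most $\kappa+4$. Since $\rho_l(v_l)\le1/N$ by \eqref{eqGrowth},
\begin{equation}\label{eqV}
c(I_l)+V_l(s_{(l)}')-V_l(s_{(l)})\le(\kappa+5)e_l+1/N+\sum_{t\in I_l'}\xi_t(V_l).
\end{equation}

For each $n$, apply Lemma \ref{lemNoise} with $\eta=n^{-1/2}$ and $x=2\iota$, using \eqref{eqSub} and $J(s_t)-P_tJ\le c_t$. The noise terms of \eqref{eqJ} and \eqref{eqV}, summed over $l\le n$, are then at most $C\iota\sqrt n$ in absolute value. Summing \eqref{eqJ} and telescoping within episodes proves the second statement. Subtracting \eqref{eqJ} from \eqref{eqV} gives
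\begin{equation}\label{eqDiff}
\sum_{l\le n}\big(\omega_l+G_l+E_l\big)\le C\iota\Big(\sum_{l\le n}e_l+\sqrt n\Big),\qquad\text{where }E_l=(V_l-J)(s_{(l)}')\ge-3.
\end{equation}
We examine the four types of interval.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item For type (a), $E_l=0$.
\item For type (b), $E_l\ge0$. If $l<n$, the next interval starts at the same state with $V_{l+1}\le3/2$ there. So $E_l+\omega_{l+1}\ge1/2$, and hence $E_l+\omega_{l+1}/2\ge1/4$.
\item For type (c), apply Lemma \ref{lemNoise} to each single interval with $\eta=1/2$ and $x=2\iota$. The noise in \eqref{eqJ} is at most $1+c(I_l)/2+128\iota$. Thus $G_l\ge\kappa/2-3-128\iota\ge6$, and $n_c\le\sum_lG_l/6$.
\item For type (d), \eqref{eqSpanner} gives some $b_i\in\B_l$ with $\rho_l(b_i)\ge1$. Apply Claim \ref{clmPotential} to these vectors (and to zero for the other intervals), with the Euclidean norm and $R=\gamma=\epsilon=1$. Since $\Gamma\le d\log(N^3H)$, we get $n_d\le CdL\iota$.
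\end{itemize}
So the left side of \eqref{eqDiff} is at least $\frac12\sum_l(\omega_l+G_l)+\frac14(n_b-1)-CdL\iota$. Together with the bounds on $n_c$ and $n_d$, this proves the first statement.
\end{proof}

We now resolve Challenge 2 by grouping the opening intervals into epochs, which appear only in the analysis. The first opening interval starts an epoch. Suppose the current epoch started at $j$. A later opening interval $l$, with first state-action pair $(s,a)$, starts a new epoch if
\begin{equation}\label{eqEpoch}
\min\{h_j(s),P_{s,a}h_j\}>2\big(h_l(s)+\gap(s,a)\big)+1/N.
\end{equation}
Let $j(l)$ be the start of the epoch containing $l$. It is determined when interval $l$ begins. Call an opening interval \emph{regular} if $\sum_{t\in I_l}\nu_{j(l)}(\phi_t)\le N^5$.

\begin{lem}[Epochs]\label{lemEpochs}
There are at most $1+\min\{m,d\}\log_2N$ epochs. With probability $1-C/N$, for all $n\le N$, at most $CX$ of the first $n$ intervals are not regular.
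\end{lem}
\begin{proof}
By \eqref{eqH}, condition \eqref{eqEpoch} implies both
\[
h_l(s)+\tfrac1N<\tfrac12\big(h_j(s)+\tfrac1N\big)\qquad\text{and}\qquad P_{s,a}h_l+\tfrac1N<\tfrac12\big(P_{s,a}h_j+\tfrac1N\big).
\]
The first can happen at most $\log_2N$ times for each initial state. The second can happen at most $d\log_2N$ times in total, by Claim \ref{clmHalving}. Indeed, on non-goal pairs, the functions $(s,a)\mapsto P_{s,a}V$ form a space of dimension at most $d$ that contains the constants.

Next, condition on the start of an opening interval $l$ with first pair $(s,a)$. Let $j=j(l)$, $y_l=\min\{h_j(s),P_{s,a}h_j\}$ and $\bar G_l=\min\{G_l,4\}$. Condition \eqref{eqEpoch} fails for this $j$, even if $j=l$. Hence $y_l\le2(\omega_l+G_l)+1/N$.

Stop when the interval ends or its accumulated gap reaches $1$. This stopping time is bounded, and the gap accumulated by then is at most $\bar G_l$. Let $p$ be the probability that the accumulated novelty relative to $j$ exceeds $N^5$ by then. The definition of $h_j$ gives $p/2-\E\bar G_l\le h_j(s)$. The first step has novelty at most $1$ and nonnegative gap, so dropping it gives $p/2-\E\bar G_l\le P_{s,a}h_j$ as well. Therefore
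\[
\P(l\text{ is not regular})\le p+\P(G_l\ge1)\le2y_l+3\E\bar G_l.
\]
By \eqref{eqFreedman}, the number of opening intervals that are not regular is at most twice the sum of these conditional probabilities, plus $C\iota$. Again by \eqref{eqFreedman}, the conditional means $\E\bar G_l$ sum to at most $2\sum_l\bar G_l+C\iota$. So this number is at most $CX$. The intervals that are not opening add at most $X$.
\end{proof}

We can now finish the proof. In a regular interval, every step is active for $j=j(l)$ and $M=N^5$. By Lemma \ref{lemSquares}, the regular intervals of one epoch therefore have $\sum e_l^2\le D$. For the other intervals we use $\sum_le_l^2\le2LD$. Cauchy--Schwarz and Lemma \ref{lemEpochs} give
\[
\sum_{l\le n}e_l\le C\sqrt{n\min\{m,d\}\iota D}+C\sqrt{XLD}.
\]
We also have $\sum_{l\le n}e_l\le\sqrt{2nLD}$. Let $\bar m=\min\{m,d,L\}$. Taking the better bound, and using $n\le K+X$ and Lemma \ref{lemDecomp},
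\[
X\le C\iota\Big(\sqrt{K\bar m\iota D}+\sqrt{XL\iota D}+dL\Big).
\]
Solving for $X$ gives $X\le Cd\iota^4\sqrt{K\bar m}+Cd^2L\iota^7$. Hence $n\le K+X<N$, so the run ends before completing $N$ intervals. By Lemma \ref{lemDecomp}, its contribution to the regret is at most $CB(d\iota^4\sqrt{K\bar m}+d^2L\iota^7)$ in the original units.

The run with $B=2^r$ has $L\ge r+1$, so its failure probability is at most $C/N\le\delta/(2(r+1)^2)$. These sum to less than $\delta$. Outside the failure events, every run has $B<2B_\star$. Each episode is opened in exactly one run, so we may add the contributions, and the guesses sum to at most $4B_\star$. This proves the theorem with $\log(dKL/\delta)$ in both terms. If $L\le K$, this logarithm is at most $2\log(dK/\delta)$. If $L>K$, then $\sqrt{K\bar m}\le L$, and the second term absorbs the first. \qed

\section{Proof of Theorem \ref{thmLower}}\label{appLower}

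\subsection{Construction}

Let $p=\lfloor d/28\rfloor\ge m$, $n=\lfloor K/m\rfloor\ge d^2$ and $\Delta=1/(4\sqrt n)$, so that $p\Delta\le1/4$. Instances are indexed by $\sigma=(\sigma_1,\ldots,\sigma_m)$ with $\sigma_i\in\{\pm1\}^p$. For a string $y=(y_1,\ldots,y_i)$ of such vectors, let
\[
\vartheta(y)=\Delta\sum_{l\le i}4^{-l}y_l.
\]
Let $r=\lfloor p/m\rfloor$ and $Z=4^{m^2}$. Since $Z^r\ge2^{pm}$, there is a code $\chi(y)\in\{0,\ldots,Z-1\}^r$ that is injective on strings of each length below $m$. Put $\alpha=1/(4pZ^2)$.

{\bf Full access:} The actions are $x\in\{\pm1\}^p$. Besides the goal, there are three kinds of state.
\begin{itemize}[leftmargin=*,itemsep=0pt,topsep=0pt]
\item The penalty state $z_0$ costs $1$. It moves to $g$ with probability $2/B$ and otherwise stays.
\item For $1\le i\le m$, the initial state $z_i$ costs $\cmin$ and moves to $(i,\sigma_{<i})$.
\item For $1\le i\le m$ and each string $y$ of length $i-1$, the decision state $(i,y)$ costs $\cmin$. Action $x$ leads to $g$ with probability $q_+$, to $z_0$ with probability $q_-$, and otherwise to $(i,\sigma_{<i})$, where
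\[
q_\pm=\alpha\Big(4^{-i}+\|\chi(y)-\chi(\sigma_{<i})\|_2^2\pm x^\T\big(\vartheta(\sigma)-\vartheta(y)\big)\Big).
\]
\end{itemize}
The inner product is always at most $2p\Delta/3\le1/6$ in absolute value. It is at most $4^{-i}/3$ if $y=\sigma_{<i}$, and otherwise the squared distance is at least $1$. So $q_\pm\ge0$. Also $q_++q_-\le2\alpha(1+rZ^2)\le1$.

Every policy is proper and has cost-to-go at most $\cmin(1+4^m/(2\alpha))+B/2$. This is at most $B$ when $B/\cmin\ge2\cdot4^m/\alpha$, which condition (i) ensures. Moreover $J^\star(z_0)=B/2$.

Give each of $z_0,\ldots,z_m$ its own indicator coordinate. In the remaining coordinates, the feature of action $x$ at $(i,y)$ is
\[
\Big(e_i\otimes\big(1,\chi(y),\|\chi(y)\|_2^2\big),\ x,\ x^\T\vartheta(y)\Big),
\]
where $e_i$ is the $i$-th standard basis vector of $\R^m$. These features do not depend on $\sigma$. Their dimension is $m(r+3)+p+2\le7p\le d/4$. The costs and $q_\pm$ are linear in them. So is the probability of moving to $(i,\sigma_{<i})$, because the inner product cancels in $q_++q_-$.

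We normalize as in \citet{wei}. By John's theorem, there are coordinates on the span of the features in which $\|\phi\|_2\le1$ for each feature, and $\|w\|_2\le\sqrt{d/4}\max_\phi|\phi^\T w|$ for each $w$. Padding with zeros gives Assumption \ref{assLin}.

{\bf Online access:} Use the same formulas with $\chi\equiv0$ and $\alpha=1/2$, and choose the coordinates as above, independently of $\sigma$. Then delete all decision states with $y\ne\sigma_{<i}$, and name the remaining ones $1,\ldots,m$. The transition probabilities at the remaining states are valid. At a deleted state, the formulas define a signed measure of total variation at most $2$. Hence $\|\sum_sV(s)\mu(s)\|_2\le2\sqrt{d/4}\|V\|_\infty$, and Assumption \ref{assLin} still holds. Condition (ii) ensures $B/\cmin\ge2\cdot4^m/\alpha$.

\subsection{Regret bound}

For $i=1,\ldots,m$ in turn, phase $i$ consists of $n$ episodes from $z_i$. Any leftover episodes start from $z_m$. Draw $\sigma$ uniformly.

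In phase $i$, the only decision state visited is $(i,\sigma_{<i})$. Its name and features depend only on $\sigma_{<i}$. Each step leaves it with probability $2\alpha4^{-i}$, regardless of the action and of $\sigma$. Let $x^k$ be the action at the step on which episode $k$ leaves it. Given the past and $x^k$, the destination is $g$ with probability
\begin{equation}\label{eqBandit}
\frac12+\frac\Delta2\sum_{l\ge i}4^{i-l}\sigma_l^\T x^k\in\Big[\frac13,\frac23\Big],
\end{equation}
and is $z_0$ otherwise.

Flip one sign $\sigma_{l,j}$. In phases $i\le l$, this changes \eqref{eqBandit} by $\Delta4^{i-l}$ and affects nothing else that the agent observes. By the chain rule, the Kullback--Leibler divergence between the two laws of the first $l$ phases is at most
\[
n\sum_{i\le l}\frac92\Delta^216^{i-l}\le0.3.
\]
By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\P(x_j^k\ne\sigma_{l,j})\ge1/4$ for each episode $k$ of phase $l$. Let $F\in[0,1]$ be the fraction of these $pmn$ signs that are wrong. Then $\E F\ge1/4$, so $\P(F\ge1/8)\ge1/7$.

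Coordinate $j$ of $\sum_{l\ge i}4^{i-l}\sigma_l$ has sign $\sigma_{i,j}$ and magnitude at least $2/3$. So $\sigma_i$ is the optimal action in phase $i$, and each wrong sign lowers \eqref{eqBandit} by at least $2\Delta/3$. Let $g_k\ge0$ be $B/2$ times the shortfall of \eqref{eqBandit} in episode $k$. On the event $F\ge1/8$,
\[
\sum_kg_k\ge\frac{B\Delta pmn}{24}\ge\frac{Bp}{96}\sqrt{\frac{mK}2}.
\]
The regret of episode $k$ minus $g_k$ has mean zero given $\sigma$ and the earlier episodes. Its second moment is at most $CB^2$, because the costs paid at the decision and penalty states are scaled geometric variables with means at most $B/2$. By Chebyshev's inequality, $|R(K)-\sum_kg_k|\le CB\sqrt K$ with probability at least $55/56$. For large $d$, we get $R(K)\ge dB\sqrt{mK}/C$ with probability at least $1/7-1/56=1/8$. The same then holds for some fixed $\sigma$. \qed

\section{Other proofs}\label{appOther}

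\subsection{Proof of Proposition \ref{propFirst}}

Let $p=d-3$, $H=B/\cmin$, $q=4/H\le1/16$ and $\vartheta\in[-1,1]^p$. The initial state $z$ costs $\cmin$. There, action $x$ leads to $g$ with probability $q$, to a penalty state with probability
\[
r(x)=q+\|x-\vartheta\|_2^2/(16p),
\]
and otherwise back to $z$. The penalty state costs $1$, and it returns to $z$ with probability $4/B$ and otherwise stays. Actions form a grid in $[-1,1]^p$, fine enough that $\min_xr(x)\le2q$ for every $\vartheta$. Then $J^\star(z)\le3B/4$ and $B_\star\le B$. The model is linear in $(1,x,\|x\|_2^2)$ at $z$ together with an indicator of the penalty state. John's theorem supplies the norm bounds as before.

Give the coordinates of $\vartheta$ independent densities $\cos^2(\pi y/2)$, each with Fisher information $\pi^2$. The first episode makes a $t$-th decision $x_t$ at $z$ with probability $(1-q)^{t-1}$, whatever $\vartheta$ is. Condition on this event. The only informative observations so far are $t-1$ Bernoulli variables, with means $\bar r=r(x_\tau)/(1-q)\le1/3$. Since $\|\nabla_\vartheta r\|_2^2\le r/(4p)$, each adds $\|\nabla_\vartheta\bar r\|_2^2/(\bar r(1-\bar r))\le1/p$ to the trace of the Fisher information.

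The van Trees inequality \citep{gill} bounds the mean squared error in a coordinate from below by the reciprocal of its prior information plus its expected sample information. Summing over coordinates and using Cauchy--Schwarz,
\[
\E\|x_t-\vartheta\|_2^2\ge\frac{p^2}{t/p+\pi^2p},\qquad\text{so}\qquad\E r(x_t)\ge\frac{p^2}{16(t+10p^2)}.
\]
For $t\le H/8$, the conditioning event has probability at least $1/2$. As $H\ge d^4$, every strategy's first episode has expected cost at least
\begin{equation}\label{eqFirst}
\frac B4\sum_{t\le H/8}\frac{p^2}{32(t+10p^2)}\ge d^2BL/C.
\end{equation}

Suppose an algorithm's first episode costs at most $Y$ with probability at least $1/2$, for every $\vartheta$. Restart it at the first visit to $z$ after its cost exceeds $Y$. The resulting strategy has expected cost at most $2(Y+1+B/4)$. By \eqref{eqFirst}, there is thus an instance on which the first episode costs at least $d^2BL/C$ with probability at least $1/2$.

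If some episode never ends, the regret is infinite. Otherwise, let $BR'$ be the regret of episodes $2,\ldots,K$. The Bellman equation gives $R'\ge\sum_t\xi_t(J^\star/B)$, summing over those episodes. Apply Lemma \ref{lemNoise} with episodes as intervals, $\bar V=1$, $\eta=K^{-1/2}$ and $x=3$. If $R'<0$, these episodes cost at most $BK$. So, except with probability $3e^{-3}<1/4$, we have $R'\ge-50\sqrt K$. Adding the regret of the first episode completes the proof. \qed

\subsection{Proofs of Corollaries \ref{corExponent} and \ref{corMinimax}}

All upper bounds follow from Theorem \ref{thmUpper}.

For Corollary \ref{corExponent}, assume $a\ge1$. Apply Theorem \ref{thmLower}(i) with $m=\lfloor d/28\rfloor$, $B=2$, $L=d^2$ and $K=\lceil d^{6a+6}\rceil$. The second term of the supposed guarantee is $O(\sqrt K)$, while the regret is $\Omega(d^{3/2}\sqrt K)$ with probability at least $1/8$. Letting $d\to\infty$ gives $\gamma\ge3/2$. Taking $m=1$ gives $\gamma\ge1$. Lower bounds for full access also apply to online access.

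For Corollary \ref{corMinimax}, let $m'=\max\{1,\lfloor\min\{m,d,L\}/28\rfloor\}$. Since $L\ge4\log_2d$ and $d$ is large, $m'$ satisfies condition (ii) of Theorem \ref{thmLower}. It also satisfies condition (i) if $L\ge\min\{m,d\}^2$. Let $c>0$ be a small absolute constant.

If $\sqrt K\le cd^2L$, Proposition \ref{propFirst} gives $\mathfrak R=\Omega(d^2BL)$. This dominates $dB\sqrt{m'K}$ when $K<m'd^2$, and otherwise Theorem \ref{thmLower} gives $\mathfrak R=\Omega(dB\sqrt{m'K})$ as well. If $\sqrt K>cd^2L$, then $K\ge m'd^2$, and the bound from Theorem \ref{thmLower} dominates both terms. \qed

\end{document}
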